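# An Iterated-Logarithm Threshold for Fan-Beam Sampling of Bandpass Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse a set $P$ of X-ray sources can be if the integrals over the lines through the sources are to determine every square-integrable bandpass function in the plane. We prove that almost every orthogonal projection of $P$ has Beurling–Malliavin density zero when $\sum_{p\in P}\log\log(|p|+16)/|p|$ converges, so that such a set never gives uniqueness. This bound is sharp. If $\rho_n/n$ is nondecreasing and the series diverges for $|p_n|=\rho_n$, then suitably placed sources at these distances give uniqueness in every band. In particular, distances growing like $n\log n(\log\log n)^a$ are admissible exactly for $a\le2$, whereas sources in independent uniformly random directions require $a\le1$.

## I. Introduction

How far apart can the sources of a computed tomography (CT) scan be placed before two different objects of the same bandwidth produce the same data?

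For point samples in one variable, the corresponding question is answered by the theorem of Beurling and Malliavin [2]. Wiese and Demaret [1] brought this theorem to CT. They showed that the Radon transform is an isomorphism on the $L^2$-functions with spectrum in an annulus $0<r\le|\xi|\le R$. For a finite-dimensional space of angular profiles, they deduced uniqueness on product grids whose radial part has Beurling–Malliavin density above $R/\pi$. This parallel geometry leaves little room for improvement: if the radial positions are $\pm\rho_n$, with $\rho_n/n$ nondecreasing, then uniqueness forces $\rho_n=O(n)$.

This paper determines how much is gained by replacing the product structure with fans. The line $s=\rho_n$ of the sinogram is replaced by a sinusoid of amplitude $\rho_n$, which records the full lines through a source at distance $\rho_n$ from the origin. The angular profile is unrestricted. We show that uniqueness is possible only if

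$$\sum_n\frac{L(\rho_n)}{\rho_n}=\infty,\qquad L(t):=\log\log(t+16).\tag{1}$$

When $\rho_n/n$ is nondecreasing, (1) is also sufficient for a suitable choice of the source directions. The threshold does not depend on the band. Our results concern uniqueness, and we make no claim about stability.

Section II discusses earlier work, and Section III collects the results that we quote. In Section IV we construct sparse planar sets with crowded projections and prove a matching projection theorem for the Beurling–Malliavin density. Section V turns these results into sampling theorems.

## II. Motivation and Related Work

Classical fan-beam sampling theory treats essentially bandlimited objects and sources on a circle [3], [4]. A compactly supported integrable function is determined by any infinite set of sources bounded away from the convex hull of its support [5]. Exactly bandlimited functions have unbounded support. For them, as we will see, uniqueness is decided by the projections of the source set in almost every direction.

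Projection theorems for counting and mass dimensions [6] measure powers of growth and do not detect logarithmic factors. The closest result is due to Boshernitzan [7, Thm. 9.1]. For points at distances $\rho_n$ in random directions, almost every projection is dense if $\sum1/\rho_n=\infty$, and discrete otherwise. The Beurling–Malliavin density of random sequences was studied by Seip and Ulanovskii [8]. For arbitrary directions, averaging $(1+|p\cdot\omega|)^{-1}$ over $\omega$ excludes uniqueness only when $\sum\log(2+\rho_n)/\rho_n<\infty$. Condition (1) shows that neither of these two series gives the true threshold.

Our methods are related to the counting problem of ergodic theory. Assani, Buczolich and Mauldin [9] showed that a maximal counting function is not of weak type $(1,1)$ by making many scales contribute at the same time. We borrow this idea and implement it with a different arrangement, based on binary digits. Demeter and Quas [10] proved that this counting function is finite almost everywhere for functions in $L\log\log L$. As in their work, the iterated logarithm in our bound comes from adding weak-type estimates in the manner of Stein and Weiss [11].

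Bounds on the growth of a counting function do not suffice for our purpose, because a sequence with $o(t)$ points in $[-t,t]$ can have positive Beurling–Malliavin density. The main new ingredient is a weak-type inequality for the quantity that defines this density. Its proof uses the Calderón–Zygmund decomposition and a martingale estimate in the spirit of the oscillation inequalities in [12].

## III. Review of Sampling Theory and the Radon Transform

Let $\mathcal{PW}_a(\mathbb R)$ consist of the $L^2$-functions with spectrum in $[-a,a]$. For $0<r<R$, let $\mathcal{BP}_{rR}(\mathbb R^d)$ consist of those with spectrum in $\{r\le|\xi|\le R\}$. We abbreviate $\mathcal B=\mathcal{BP}_{rR}(\mathbb R)$. The letter $C$ denotes absolute constants.

**Definition 1** (Density [13]). Let $\Lambda$ be a locally finite real sequence, with repetitions allowed, and let $N_\Lambda$ be its signed counting function. The *Beurling–Malliavin density* $D_{bm}(\Lambda)$ is the infimum of the Lipschitz constants of nondecreasing functions $h$ with

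$$\int_{\mathbb R}\frac{|N_\Lambda(t)-h(t)|}{1+t^2}\,dt<\infty .$$

The density does not increase on passing to a subsequence. Applying the definition to $\Lambda\cup(-\Lambda)$ therefore gives the following test. Put $n(t)=\#\{\lambda\in\Lambda:|\lambda|\le t\}$. Then $D_{bm}(\Lambda)=0$ if there are nondecreasing functions $h$, with $h(0)=0$ and arbitrarily small Lipschitz constant, such that

$$\int_0^\infty\frac{|n(t)-h(t)|}{1+t^2}\,dt<\infty.\tag{2}$$

**Theorem 1** (Zeros of bandlimited functions [2], [13], [14]). *Let $\Lambda$ be a locally finite real sequence and let $a>0$.*

*(i) If $D_{bm}(\Lambda)<a/\pi$, some nonzero $G\in\mathcal{PW}_a(\mathbb R)$ vanishes on $\Lambda$.*

*(ii) A nonzero function in $\mathcal{PW}_a(\mathbb R)$ has $O(1+t)$ zeros in $[-t,t]$.*

Part (i) requires no separation, and part (ii) follows from Jensen's formula. If $a=(R-r)/2$, then $G(s)\cos((R+r)s/2)$ belongs to $\mathcal B$. Hence a sequence of density zero is never a set of uniqueness for $\mathcal B$.

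Write $\omega_\theta=(\cos\theta,\sin\theta)$. The Radon transform $\mathcal Rf(s,\theta)$ is the integral of $f$ over the line $x\cdot\omega_\theta=s$. It extends to bandpass functions through the Fourier slice theorem.

**Theorem 2** (Radon isomorphism [1, Thm. 4 and Sec. V]). *The Radon transform is an isomorphism from $\mathcal{BP}_{rR}(\mathbb R^2)$ onto $L^2([0,\pi);\mathcal B)$.*

## IV. Projections of Discrete Planar Sets

A *source set* is a set $P\subset\mathbb R^2\setminus\{0\}$ with finitely many points in each bounded region. We write

$$P_\theta=(p\cdot\omega_\theta)_{p\in P},\qquad n_\theta(t)=\#\{p\in P:|p\cdot\omega_\theta|\le t\}.$$

Each source has a *phase* $\alpha_p\in[0,\pi)$, defined by

$$|p\cdot\omega_\theta|=|p|\,|\sin(\theta-\alpha_p)|.$$

The radius and the phase of a source can be prescribed independently.

We begin with the example. Its building block combines $2^m$ groups of sources and gains a factor of order $m$ over a uniform distribution of their phases. For a word $w=(w_0,\dots,w_{m-1})\in\{0,1\}^m$, put $\kappa(w)=\sum_dw_d4^d$ and $|w|=\sum_dw_d$.

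**Lemma 1** (Building block). *Let $m\ge1$ and $b\ge4^m$ be integers, let $q>0$, and let $0<\gamma\le\pi$. For each $w\in\{0,1\}^m$, suppose we are given a group of $2^{b+\kappa(w)}$ radii, each at most $q2^{b+\kappa(w)+1}$, with all radii distinct. Then one can choose the phases and a set $\Theta\subset[0,\gamma)$ of measure at least $\gamma/2$ so that, for every $\theta\in\Theta$, some $t>0$ satisfies*

$$n_\theta(t)\ge\max\Big(\frac m4,\ \frac{m2^m}{8q\gamma}\,t\Big).$$

*Proof.* Divide $[0,\gamma)$ into $2^{b+m}$ cells of length $\eta=\gamma2^{-b-m}$, numbered consecutively from zero. Put $e_d=(4^d-1)/3$. Label cell number $z$ by the word $w$ in which $w_d$ is the binary digit of $z$ of weight $2^{e_d}$. Each label occurs on exactly $2^b$ cells. In every cell with label $w$, place the phases of $2^{\kappa(w)}$ sources of group $w$. This uses all the radii.

Let $\Theta$ be the union of the cells whose label satisfies $|w|\ge m/2$. These are at least half of the cells. Suppose that $\theta$ lies in such a cell, with number $z$ and label $w$, and set

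$$t=q2^{b+\kappa(w)+1}\eta=2q\gamma\,2^{\kappa(w)-m}.$$

Fix $d$ with $w_d=1$. There are $2^d$ words $w'$ that have $w'_d=0$ and agree with $w$ in all places above $d$. For any of them, $\Delta=\kappa(w)-\kappa(w')$ satisfies $|\Delta-4^d|\le e_d$. Hence

$$e_d<\Delta\le e_{d+1}.$$

Consider the $2^\Delta$ cells whose numbers agree with $z$ in all digits of weight at least $2^\Delta$. They form an interval of length $2^\Delta\eta$ containing $\theta$. On these cells, the letters $0,\dots,d$ of the label vary freely and the remaining letters agree with $w$. Thus exactly $2^{\Delta-d-1}$ of the cells have label $w'$. They contain the phases of

$$2^{\Delta-d-1+\kappa(w')}=2^{\kappa(w)-d-1}$$

sources of group $w'$. Each of these sources satisfies

$$|p\cdot\omega_\theta|\le|p|\,|\theta-\alpha_p|\le q2^{b+\kappa(w')+1}2^\Delta\eta=t.$$

No group is counted twice, since $d$ is the highest place in which $w'$ differs from $w$. Summing over $w'$ and $d$ gives

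$$n_\theta(t)\ge|w|\,2^{\kappa(w)-1}\ge\frac m4\,2^{\kappa(w)}=\frac{m2^m}{8q\gamma}\,t.$$

Since $\kappa(w)\ge0$, both bounds follow. ∎

**Theorem 3** (Sparse sets with crowded projections). *Let $\rho_n>0$, let $\rho_n/n$ be nondecreasing, and assume (1). There is a source set $P=\{p_n\}$ with $|p_n|=\rho_n$ such that*

$$\sup_{t>0}\frac{n_\theta(t)}{1+t}=\infty\quad\text{for almost every }\theta.$$

*Proof.* Put $N_m=2^{2\cdot4^m}$ and $q_m=\rho_{N_m}/N_m$. The terms of (1) with $\rho_n>n^2$ have a finite sum. For the other terms with $N_m\le n<N_{m+1}$, we have $L(\rho_n)\le Cm$ and $\rho_n\ge q_mn$. Since $\sum_{n<N_{m+1}}1/n\le C4^m$, it follows that $\sum_m m4^m/q_m=\infty$.

Choose positive numbers $K_m\to\infty$ so slowly that $\sum_m m4^m/(K_mq_m)=\infty$, and set

$$\gamma_m=\min\Big(\pi,\frac{m2^m}{8q_mK_m}\Big).$$

Then $\sum_m2^m\gamma_m=\infty$.

For $4^m\le i<2\cdot4^m$, the $2^i$ radii $\rho_n$ with $2^i\le n<2^{i+1}$ are at most $q_m2^{i+1}$. By expansion in base four, each such $i$ has a unique representation

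$$i=4^m+2\kappa(v)+\kappa(w),\qquad v,w\in\{0,1\}^m.$$

For each $v$, apply Lemma 1 with $b=4^m+2\kappa(v)$, $q=q_m$ and $\gamma=\gamma_m$. This yields $2^m$ blocks of level $m$. No radius is used twice, within a level or across levels. Each block has a set $\Theta$ of measure at least $\gamma_m/2$ on which that block alone gives

$$\sup_{t>0}\frac{n_\theta(t)}{1+t}\ge\frac12\min\Big(\frac m4,K_m\Big).$$

Rotate the blocks by independent uniformly distributed angles. This translates the sets $\Theta$ modulo $\pi$. Since $\sum2^m\gamma_m=\infty$, the second Borel–Cantelli lemma shows that each fixed $\theta$ almost surely lies in infinitely many of them. By Fubini's theorem, some choice of rotations has this property for almost every $\theta$. Each level contains finitely many blocks, so such a $\theta$ is covered at arbitrarily high levels. The unused radii receive arbitrary phases. ∎

We now show that no arrangement can do better. For a nondecreasing function $n$ on $[0,\infty)$, define

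$$\|n\|_*=\inf_h\Big(\operatorname{Lip}(h)+\int_0^\infty|n(t)-h(t)|\,\frac{dt}{t^2}\Big),$$

where $h$ ranges over the nondecreasing Lipschitz functions with $h(0)=0$. We will use the identities

$$\|n(\cdot/T)\|_*=\frac{\|n\|_*}{T},\qquad\int_0^\infty\big|\mathbf 1_{\lambda\le t}-\mathbf 1_{\lambda'\le t}\big|\,\frac{dt}{t^2}=\Big|\frac1\lambda-\frac1{\lambda'}\Big|,\tag{3}$$

valid for $T>0$ and $\lambda,\lambda'\in(0,\infty]$.

**Lemma 2** (Weak-type inequality). *Let $a_1,\dots,a_M\in\mathbb R$ and $v_1,\dots,v_M\in[1,2)$. Put $\nu_u(t)=\#\{i:v_i|u-a_i|\le t\}$. Then, for every $y>0$,*

$$\big|\{u\in\mathbb R:\|\nu_u\|_*>y\}\big|\le CM/y.$$

*Proof.* By (3), $u\mapsto\|\nu_u\|_*$ is continuous away from the $a_i$, so the set is measurable. Dyadic intervals are taken half-open, and points are counted with multiplicity.

*Step 1: stopping intervals.* Consider the maximal dyadic intervals $S$ containing more than $y|S|$ of the points $a_i$. They are disjoint and have total length at most $M/y$. By maximality, each contains at most $2y|S|$ points. Every $a_i$ lies in one of them, which we call $S_i$. Let $\Omega$ be the union of their concentric triples. Then $|\Omega|\le3M/y$, and

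$$|u-a_i|\ge|S_i|\quad\text{for all }u\notin\Omega\text{ and all }i.\tag{4}$$

*Step 2: exceptional indices.* Fix an integer $l\ge0$. Divide $[1,2)$ into $2^l$ equal intervals, and sort the indices into $2^l$ classes according to the interval containing $v_i$. For a class $c$, put

$$F_c=\sum_{i\in c}\frac{\mathbf 1_{S_i}}{|S_i|}.$$

Then $\sum_cF_c\le2y$ and $\sum_c\int F_c=M$. For $k\in\mathbb Z$, let $E_k$ denote averaging over the dyadic intervals of length $2^k$, and define

$$U_{c,k}=\{E_{k-l}F_c>4E_kF_c+2^{-l}y\}.$$

This set is a union of dyadic intervals of length $2^{k-l}$. Let $X_{k,l}$ consist of the indices $i$ for which

$$2^{k-l}<|S_i|\le2^k\qquad\text{or}\qquad S_i\subset U_{c,k},$$

where $c$ is the class of $i$. Note that $X_{k,0}$ is empty. We claim that

$$\sum_{k\in\mathbb Z}\#X_{k,l}\le7\,l\,2^{l/2}M.\tag{5}$$

The first alternative holds for exactly $l$ values of $k$ per index. The second holds for at most $\int_{U_{c,k}}F_c$ indices of class $c$. To bound these integrals, consider

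$$B(x,z)=x^{3/2}-z^{3/2}-\tfrac32z^{1/2}(x-z),\qquad x,z\ge0.$$

By convexity, $B\ge0$. If $x>4z+2^{-l}y$, then

$$B(x,z)\ge\tfrac14x^{3/2}\ge\tfrac14(2^{-l}y)^{1/2}x.$$

Insert $x=E_{k-l}F_c$ and $z=E_kF_c$, and integrate over $\mathbb R$. The term $z^{1/2}(x-z)$ has integral zero on each dyadic interval of length $2^k$. With $J_k=\int(E_kF_c)^{3/2}$, we obtain

$$\tfrac14(2^{-l}y)^{1/2}\int_{U_{c,k}}F_c\le J_{k-l}-J_k.$$

The sequence $J_k$ is nonincreasing, and $0\le J_k\le(2y)^{1/2}\int F_c$. The sum of the right-hand sides over $k$ therefore telescopes to at most $l(2y)^{1/2}\int F_c$. Summing over the classes gives

$$\sum_k\sum_c\int_{U_{c,k}}F_c\le4\sqrt2\,l\,2^{l/2}M,$$

which proves (5).

*Step 3: the other indices do not cluster.* Fix $u\notin\Omega$ and write $\lambda_i=v_i|u-a_i|>0$. Say that a dyadic interval $I$ has *type* $(k,l)$ if $I\subset[2^k,2^{k+1})$ and $|I|=2^{k-l}$. We claim that every such interval satisfies

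$$\#\{i\notin X_{k,l}:\lambda_i\in I\}\le328\,y|I|.\tag{6}$$

Let $i$ be counted on the left, and let $c$ be its class. By (4), $|S_i|\le|u-a_i|<2^{k+1}$, so $|S_i|\le2^k$. Since $i\notin X_{k,l}$, we even have $|S_i|\le2^{k-l}$. Thus $S_i$ lies in a dyadic interval $Q_i$ of length $|I|$. Moreover, $Q_i$ is disjoint from $U_{c,k}$, because otherwise it would be contained in that set.

If $i$ and $i'$ are two such indices in the same class, then

$$\Big|\frac{\lambda_i}{v_i}-\frac{\lambda_{i'}}{v_{i'}}\Big|\le|I|+2^{k+1}2^{-l}=3|I|.$$

The corresponding points $a_i$ therefore lie in two intervals of length $3|I|$, one on each side of $u$. At most eight different intervals $Q_i$ occur for the class $c$.

Let $\mu_c$ be the maximum of $E_kF_c$ on $(u-2^{k+1},u+2^{k+1})$. Each of the intervals $Q_i$ accounts for at most

$$\int_{Q_i}F_c\le(4\mu_c+2^{-l}y)|I|$$

indices of class $c$. The interval defining $\mu_c$ meets at most five dyadic intervals of length $2^k$, so $\sum_c\mu_c\le10y$. Summing over the $2^l$ classes gives the bound $8(40+1)y|I|$, which is (6).

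*Step 4: the approximating function.* Call an interval $I$ of type $(k,l)$ *heavy* if the number $N(I)$ of the $\lambda_i$ in it exceeds $656\,y|I|$. By (6), no interval of type $(k,0)$ is heavy. Sufficiently short intervals containing a given $\lambda_i$ are heavy. Hence the maximal heavy intervals are disjoint, cover all the $\lambda_i$, and satisfy $N(I)\le1312\,y|I|$. By (6) again, at least half of the indices counted by $N(I)$ belong to $X_{k,l}$.

Let $h(0)=0$, let $h'=N(I)/|I|$ on each maximal heavy interval, and let $h'=0$ elsewhere. Then $\operatorname{Lip}(h)\le1312\,y$. The difference $\nu_u-h$ vanishes outside these intervals and is bounded in modulus by $N(I)$ on $I$. An interval of type $(k,l)$ satisfies $\int_It^{-2}dt\le2^{-k-l}$. Consequently $\int_0^\infty|\nu_u-h|\,t^{-2}dt$ is at most

$$W(u):=2\sum_{l\ge1}\sum_{k\in\mathbb Z}2^{-k-l}\,\#\{i\in X_{k,l}:|u-a_i|<2^{k+1}\}.$$

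The sets $X_{k,l}$ do not depend on $u$, so (5) yields

$$\int_{\mathbb R}W(u)\,du=8\sum_{l\ge1}2^{-l}\sum_k\#X_{k,l}\le56M\sum_{l\ge1}l\,2^{-l/2}\le CM.$$

Thus $\|\nu_u\|_*\le1313\,y$ outside $\Omega\cup\{W>y\}$, a set of measure at most $CM/y$. Replacing $y$ by $y/1313$ completes the proof. ∎

Lemma 2 controls the sources in one dyadic annulus. It remains to add the annuli.

**Theorem 4** (Projection theorem). *Let $P$ be a source set. For $j\ge0$, put $A_j=\{p\in P:2^j\le|p|<2^{j+1}\}$ and $\beta_j=2^{-j}\#A_j$. If*

$$\sum_{j:\,\beta_j>0}\beta_j\log(2+1/\beta_j)<\infty,\tag{7}$$

*then $P_\theta$ is locally finite and $D_{bm}(P_\theta)=0$ for almost every $\theta$. Condition (7) holds whenever $\sum_{p\in P}L(|p|)/|p|<\infty$.*

*Proof.* Discard the countably many angles $\alpha_p$, and ignore empty annuli. Let $n_{j,\theta}$ be the contribution of $A_j$ to $n_\theta$, and put $\phi_j(\theta)=\|n_{j,\theta}\|_*$. Define $\nu_u$ as in Lemma 2 from the $3\#A_j$ pairs

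$$(a,v)=(\alpha_p+\varepsilon\pi,\ 2^{-j}|p|),\qquad p\in A_j,\quad\varepsilon\in\{-1,0,1\}.$$

For $\theta\in[0,\pi)$ and $p\in A_j$, one of the three distances $|\theta-a|$ is a number $\delta\in(0,\pi/2]$, and $|p\cdot\omega_\theta|=|p|\sin\delta$. The other two distances are at least $\pi/2$. Since $0\le1/\sin\delta-1/\delta\le1$, (3) gives

$$\int_0^\infty|n_{j,\theta}(t)-\nu_\theta(2^{-j}t)|\,\frac{dt}{t^2}\le\Big(1+\frac4\pi\Big)\sum_{p\in A_j}\frac1{|p|}\le3\beta_j.$$

Hence $\phi_j(\theta)\le2^{-j}\|\nu_\theta\|_*+3\beta_j$. By Lemma 2,

$$\int_0^\pi\min(1,\phi_j)\,d\theta\le3\pi\beta_j+\int_0^1\min\Big(\pi,\frac{C\beta_j}{y}\Big)dy\le C\beta_j\log(2+1/\beta_j).$$

It follows from (7) that $\sum_j\phi_j(\theta)<\infty$ for almost every $\theta$.

Fix such a $\theta$, and choose $h_j$ attaining the infimum in $\|n_{j,\theta}\|_*$ to within $2^{-j}$. The Lipschitz constant of $h=\sum_{j\ge J}h_j$ tends to zero as $J\to\infty$, and

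$$\sum_{j\ge J}\int_0^\infty|n_{j,\theta}-h_j|\,\frac{dt}{t^2}<\infty.$$

The finitely many sources with $|p|<2^J$ add a bounded function to $n_\theta$. Thus (2) holds for $n_\theta$. In particular, the monotone function $n_\theta$ is finite everywhere, and $D_{bm}(P_\theta)=0$.

For the last assertion, note that $\beta\log(2+1/\beta)$ is increasing. Comparing $\beta_j$ with $(j+1)^{-2}$ gives

$$\beta_j\log(2+1/\beta_j)\le\big(\beta_j+(j+1)^{-2}\big)\log\big(2+(j+1)^2\big).$$

Since $\log(2+(j+1)^2)\le CL(2^j)$, the sum of the right-hand sides is at most $C+C\sum_pL(|p|)/|p|$. ∎

## V. Sampling Theorems for the Fan-Beam Transform

The data recorded at a source $p$ are

$$(\mathcal R_pf)(\theta)=\mathcal Rf(p\cdot\omega_\theta,\theta),\qquad\theta\in[0,\pi).$$

Point evaluations on $\mathcal B$ are uniformly bounded. By Theorem 2, $\mathcal R_p$ is therefore a continuous operator from all of $\mathcal{BP}_{rR}(\mathbb R^2)$ to $L^2([0,\pi))$. We write $\mathcal R_P=(\mathcal R_p)_{p\in P}$.

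**Lemma 3** (Reduction to projections). *The map $\mathcal R_P$ is injective on $\mathcal{BP}_{rR}(\mathbb R^2)$ if $P_\theta$ is a set of uniqueness for $\mathcal B$ for almost every $\theta$. Otherwise its kernel is infinite-dimensional.*

*Proof.* If $\mathcal R_Pf=0$, then $\mathcal Rf(\cdot,\theta)$ vanishes on $P_\theta$ for almost every $\theta$, because $P$ is countable. Together with Theorem 2, this proves the first assertion.

For the second, enumerate $P$ as $p_1,p_2,\dots$. Let $\Pi_s$ be the orthogonal projection of $\mathcal B$ onto the span of its reproducing kernel at $s$. The operator $T_\theta=\sum_n2^{-n}\Pi_{p_n\cdot\omega_\theta}$ depends continuously on $\theta$ and satisfies $0\le T_\theta\le\mathrm{id}$. Its kernel consists of the functions vanishing on $P_\theta$. The orthogonal projection $V_\theta$ onto this kernel is the strong limit of $(\mathrm{id}-T_\theta)^k$, so it is strongly measurable in $\theta$.

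Suppose that $V_\theta\ne0$ on a set of positive measure. Then some element $g$ of a fixed orthonormal basis of $\mathcal B$ satisfies $V_\theta g\ne0$ on a set of positive measure. For every bounded measurable function $\chi$, Theorem 2 provides an $f$ with $\mathcal Rf(\cdot,\theta)=\chi(\theta)V_\theta g$. These functions form an infinite-dimensional subspace of $\ker\mathcal R_P$. ∎

**Theorem 5** (Sampling theorem for fan beams).

*(i) Let $P$ be any source set with $\sum_{p\in P}L(|p|)/|p|<\infty$, or more generally one satisfying (7). Then $\mathcal R_P$ has an infinite-dimensional kernel in $\mathcal{BP}_{rR}(\mathbb R^2)$ for all $0<r<R$.*

*(ii) Let $\rho_n>0$, let $\rho_n/n$ be nondecreasing, and assume $\sum_nL(\rho_n)/\rho_n=\infty$. Then there is a source set $P=\{p_n\}$ with $|p_n|=\rho_n$ such that $\mathcal R_P$ is injective on $\mathcal{BP}_{rR}(\mathbb R^2)$ for all $0<r<R$.*

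*Proof.* In case (i), Theorems 4 and 1(i) show that almost no $P_\theta$ is a set of uniqueness for $\mathcal B$. In case (ii), take the set from Theorem 3. Distinct sources have distinct projections for all but countably many $\theta$. By Theorem 1(ii), almost every $P_\theta$ is then a set of uniqueness for every $\mathcal{PW}_R(\mathbb R)$, and hence for every $\mathcal B$. Lemma 3 gives both assertions. ∎

The regularity assumption in (ii) cannot simply be omitted. Suppose that the only occupied annuli are those with $j=2^{2^k}$, and that they contain $\lfloor2^j/k^2\rfloor$ sources. Then (1) and (7) both hold, so no choice of directions gives uniqueness.

The same threshold appears for the finite angular grids of [1]. Let $\mathcal G\ne\{0\}$ be a finite-dimensional space of continuous angular profiles, and let $\Lambda_\omega$ be a finite set of uniqueness for $\mathcal G$. Sample $\mathcal Rf\in\mathcal B\otimes\mathcal G$ at the points $(p\cdot\omega_\theta,\theta)$ with $p\in P$ and $\theta\in\Lambda_\omega$. Assume that $\Lambda_\omega$ avoids the exceptional null set of angles associated with $P$. In case (ii), the samples determine each slice $\mathcal Rf(\cdot,\theta)$ with $\theta\in\Lambda_\omega$, and therefore determine $f$. In case (i), apply Theorem 1(i) to each of these angles with $a=(R-r)/(2\#\Lambda_\omega)$. The product of the resulting functions, multiplied by $\cos((R+r)s/2)$ and a nonzero profile in $\mathcal G$, vanishes at all samples.

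Finally, we compare the construction with three simpler designs. The divergent case of (ii) below is the observation in [7], and the convergent case is a simple instance of the problem studied in [8].

**Proposition 1** (Parallel, collinear and random designs). *Let $0<\rho_1<\rho_2<\cdots$ tend to infinity.*

*(i) Suppose that $\rho_n/n$ is nondecreasing and unbounded. Then neither the parallel data $\mathcal Rf(\pm\rho_n,\cdot)$ nor sources at distances $\rho_n$ on a line through the origin give uniqueness in any band.*

*(ii) Place sources at distances $\rho_n$ in independent uniformly distributed directions. Almost surely, they give uniqueness in every band if $\sum1/\rho_n=\infty$, and in no band otherwise.*

*Proof.* (i) We have $\rho_{n+1}-\rho_n\ge\rho_n/n\to\infty$. Piecewise linear interpolation of a tail of the counting function therefore verifies (2). Thus $\{\pm\rho_n\}$ and its nonzero dilates have density zero. Theorems 1(i) and 2 settle the parallel case, and Lemma 3 settles the collinear case.

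(ii) Fix $\theta$. The variables $\lambda_n=|p_n\cdot\omega_\theta|$ are independent and almost surely distinct, with distribution functions

$$H_n(t)=\tfrac2\pi\arcsin\min(1,t/\rho_n).$$

If $\sum1/\rho_n=\infty$, then almost surely infinitely many of them lie in $[0,1]$, so $P_\theta$ is a set of uniqueness.

Otherwise, put $h_n(t)=\min(1,2t/(\pi\rho_n))$. By scaling, $\int_0^\infty|H_n-h_n|\,t^{-2}dt=C/\rho_n$. The counting function of $(\lambda_n)_{n\ge J}$ has mean $\sum_{n\ge J}H_n(t)$, and its variance is at most this mean, which is $O(t)$. Its expected deviation from the mean is thus $O(\sqrt t)$, which is integrable against $dt/(1+t^2)$. Hence (2) holds almost surely with $h=\sum_{n\ge J}h_n$, for every $J$. Since $\operatorname{Lip}(h)\le\sum_{n\ge J}1/\rho_n$, we get $D_{bm}(P_\theta)=0$.

In both cases, Fubini's theorem and Lemma 3 complete the proof. ∎

## VI. Conclusion

For regularly growing distances, the linear growth required in the parallel geometry of [1] can be relaxed in fan-beam geometry exactly as far as (1) allows. Take $\rho_n=n\log(n+16)L(n)^a$ with $a\ge0$. Parallel and collinear designs fail for every $a$, random directions succeed exactly for $a\le1$, and suitably chosen directions succeed exactly for $a\le2$.

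For irregular distances, Theorem 4 shows that the series in (7) must diverge if uniqueness is to be possible. We have not characterized the irregular sequences for which suitable directions exist. The corresponding threshold for cone beams in three dimensions is also left open.
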